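# Blind Estimation of the Minimum Distance Index, Optimal Rates and a Sharp Factor 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum distance index measures the quality of an unmixing matrix, but it is computed from the unknown mixing matrix. We show that it can be estimated from $n$ fresh observations of the mixtures alone. The model has $p$ sensors, $d$ independent sub-Gaussian signals with kurtoses bounded away from zero, and $p-d$ Gaussian noise components. If $n\ge Cp$, the squared index of any given unmixing matrix can be estimated in polynomial time, with a small relative error and an additive error of order $\sqrt{p/d}/n$. This order is minimax optimal. If the mixing matrix is well conditioned, then $Cp^{1-c}$ observations already determine the squared index within a factor $3/2$, up to small errors. No smaller factor, valid for all such source classes, is attainable from $o(p)$ observations. For fixed $d$, we also characterize the continuous correlation based indices that can be estimated from $o(p)$ observations.

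*Keywords*: blind source separation, performance indices, high dimension, minimax rates.

## 1. Introduction

Recordings from sensor arrays, for example in brain imaging and wireless communication, are commonly modelled as unknown linear combinations of latent signals and noise. Blind source separation (BSS) aims at undoing the mixing, see Comon and Jutten (2010). The success of an unmixing matrix is often reported through the minimum distance index (MDI) of Ilmonen, Nordhausen, Oja, and Ollila (2010). Lietzén, Virta, Nordhausen, and Ilmonen (2020) extended the index to the extraction of $d$ complex valued signals from $p$ sensors, and related it to signal-to-noise ratios and correlations. As they point out, the index is computed from the true mixing matrix, which confines it to controlled experiments. We ask whether it can be estimated from the mixtures alone, and how many observations this takes.

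Existing diagnostics measure other quantities. Meinecke, Ziehe, Kawanabe, and Müller (2001) assess the variability of an algorithm by resampling. Kumar, Sarkar, Bickel, and Bean (2024) give a score that vanishes exactly under perfect separation, and relate it to the separation error empirically. Liu, Wang, and Lopes (2026) test the fit of the model itself. One could also insert a second estimate of the mixing matrix into the index. However, in the real valued square model, Auddy and Yuan (2025) show that the minimax squared error of such an estimate is of order $p/n$. They also give evidence that computing one in polynomial time takes about $p^2$ observations.

We show that measuring a separation is much easier than finding one. We assume independent sub-Gaussian signals with kurtoses bounded away from zero, Gaussian noise components, and an unmixing matrix that is independent of the sample. Our results are the following.

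1. For $n\ge Cp$ and any invertible mixing matrix, the squared MDI can be estimated in polynomial time with relative error $\varepsilon$ and additive error $C\sqrt{p/d}/n$. The additive term is optimal (Theorems 6 and 7). In the square model it is of order $1/n$, instead of $p/n$.
2. For well conditioned mixing matrices and $n\ge Cp^{1-c}$, a relaxed index can still be estimated. It determines the squared MDI within a factor $3/2$ (Theorem 9).
3. In the same setting, for large $d$ and all source classes at once, an explicit polygonal curve separates the pairs of MDI values that can be distinguished from $o(p)$ observations from those that cannot. In particular, the factor $3/2$ is sharp (Theorem 11).
4. In the same setting and for fixed $d$, a continuous index of the squared correlations can be estimated from $o(p)$ observations if and only if it is unchanged when a signal is split in two (Theorem 13).

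The proofs use several known ideas. The cumulant matrices are those of Cardoso and Souloumiac (1993). Estimating products of unknown matrices without bias, and replacing the inverse covariance by a polynomial, follows Kong and Valiant (2018), who estimate the unexplained variance in regression from $o(p)$ observations. The rate $\sqrt p/n$, our case $d=1$, is familiar from that problem, see Ingster, Tsybakov, and Verzelen (2010) and Dicker (2014). Priors with matching moments are used as in Lepski, Nemirovski, and Spokoiny (1999).

The obstruction behind the factor $3/2$ is related to the non-identifiability of proportional columns when there are more sources than sensors, see Eriksson and Koivunen (2004). Our models are identifiable, but the same ambiguity persists until $n$ is of order $p$.

## 2. Complex valued BSS model and two indices

We observe $n$ independent copies of
$$
x=\Omega z, \tag{1}
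$$
where $\Omega\in\mathbb C^{p\times p}$ is invertible and $z_1,\dots,z_p$ are independent and centered, with $E|z_k|^2=1$. The first $d$ components are the signals, and the others are Gaussian noise. Real valued models are included. Write $\Sigma=\Omega\Omega^*$ and $\kappa_k=E|z_k|^4-2-|Ez_k^2|^2$, so that $\kappa_k=0$ for $k>d$.

For $K\ge4$, let $\mathcal M(K)$ be the class of models with
$$
E\exp(|z_k|^2/K^2)\le2\quad(k\le p),\qquad |\kappa_k|\ge1/K\quad(k\le d).
$$
In this class $|\kappa_k|\le\bar\kappa$, where $\bar\kappa$ depends only on $K$. Let $\mathcal M_0(K)$ be the subclass in which the singular values of $\Omega$ lie in $[1/K,K]$. The numbers $d$ and $K$ are known, while $\Omega$ and the source distributions are not.

The unmixing matrix $\Gamma\in\mathbb C^{d\times p}$ to be assessed is fixed and has no zero rows. A matrix computed from a separate sample is covered by conditioning. We scale the rows $\gamma_j^*$ of $\Gamma$ to unit length, and put
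$$
y_j=\gamma_j^*x,\qquad g_j=\Omega^*\gamma_j,\qquad \sigma_j=|g_j|,\qquad W_{jk}=|g_{jk}|^2/\sigma_j^2 .
$$
Thus $W_{jk}=|\mathrm{Cor}(y_j,z_k)|^2$, and every row of $W$ sums to one. By Lietzén *et al.* (2020, Theorem 3), the MDI of $\Gamma$ satisfies
$$
\mathrm{MD}^2=1-\frac1d\max_\pi\sum_{j=1}^dW_{j\pi(j)}, \tag{2}
$$
where $\pi$ runs over the permutations of $\{1,\dots,d\}$. We fix a maximizer $\pi$ and write
$$
\ell_j^*=1-W_{j\pi(j)},\qquad \Lambda=\sum_j\ell_j^*=d\cdot\mathrm{MD}^2 .
$$
Note that $\Lambda$ is the sum of all entries of $W$ outside the assignment.

Our second index drops the requirement that different signals are matched with different outputs.

**Definition 1.** The relaxed index $\mathrm{RD}$ is given by
$$
\mathrm{RD}^2=1-\frac1d\sum_{k=1}^d\max_jW_{jk}.
$$
The function $\Psi:[0,1]\to[0,1]$ is the piecewise linear interpolation of the points $(1-1/m,\,1-1/m^2)$, $m=1,2,\dots$, with $\Psi(1)=1$.

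The function $\Psi$ is increasing and concave, and $\Psi(a)=3a/2$ for $a\le1/2$.

**Lemma 2.** *We have $\mathrm{RD}^2\le\mathrm{MD}^2\le\Psi(\mathrm{RD}^2)\le\frac32\mathrm{RD}^2$.*

*Proof of Lemma 2.* Only the middle inequality needs an argument. The function $\Phi(u)=1-\Psi(1-u)$ is convex, with $\Phi(0)=0$ and $\Phi(1/m)=1/m^2$. Give each signal column to a row in which it attains its maximum. Suppose that row $j$ receives $m_j$ columns, with total weight $w_j\le1$. Match every row with $m_j\ge1$ to the heaviest of its columns. Summing over these rows and using Jensen's inequality,
$$
1-\mathrm{MD}^2\ge\frac1d\sum_j\frac{w_j}{m_j}\ge\sum_j\frac{m_j}d\,\Phi\Big(\frac{w_j}{m_j}\Big)\ge\Phi(1-\mathrm{RD}^2).\qquad\square
$$

Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on $K$ and on the fixed parameters of the statement at hand, but not on $n,p,d$ or $\Gamma$. We write $\|\cdot\|$ for the operator norm. Polynomial time refers to arithmetic operations and eigendecompositions, with $K$ and the accuracy fixed. The risk of a test is the sum of its largest error probabilities under the two hypotheses.

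We use Bernstein's inequality, net arguments and the standard bounds for sample covariance matrices and Gaussian matrices, see Vershynin (2018). We also use the Hanson–Wright inequality in its exponential form, see Rudelson and Vershynin (2013). It states that if a real vector $z$ has independent standardized components with bounded sub-Gaussian norms, then
$$
E\exp(z^\top Hz-\operatorname{tr}H)\le\exp(C\|H\|_F^2)\qquad\text{whenever }\|H\|\le c. \tag{3}
$$

## 3. Blind estimation of the MDI

Let $x'$ be an independent copy of $x$. For a unit vector $\gamma$, put $y=\gamma^*x$, $y'=\gamma^*x'$ and
$$
X(\gamma)=(|y|^2-|y'|^2)\,xx^*-(\bar yy'+y\bar y')\,xx'^* .
$$
Its mean is the matrix of the fourth cumulants $\mathrm{cum}(x_a,\bar x_b,y,\bar y)$. By multilinearity of cumulants,
$$
M(\gamma):=EX(\gamma)=\Omega\,\mathrm{diag}\big(\kappa_k|(\Omega^*\gamma)_k|^2\big)\,\Omega^*. \tag{4}
$$
We first show that products of such matrices can be evaluated at given vectors even when $n$ is much smaller than $p$.

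**Lemma 3.** *Let $X_1,\dots,X_t$ be random $p\times p$ matrices with $\|u^*X_iv\|_{L^2}\le C_0$ for all unit vectors $u,v$. Let $\hat X_1,\dots,\hat X_t$ be independent, where $\hat X_i$ is the mean of $N$ independent copies of $X_i$. Then, for unit vectors $u,v$,*
$$
E|\hat X_1\cdots\hat X_tv|^2\le C_0^{2t}(1+p/N)^t,
$$
$$
\|u^*(\hat X_1\cdots\hat X_t-EX_1\cdots EX_t)v\|_{L^2}\le tC_0^t(1+p/N)^{t/2}N^{-1/2}.
$$

*Proof of Lemma 3.* Put $\Delta_i=\hat X_i-EX_i$. Then $\|EX_i\|\le C_0$ and $E|u^*\Delta_iv|^2\le C_0^2/N$. Letting $u$ run over an orthonormal basis gives $E|\hat X_iv|^2\le C_0^2(1+p/N)$, and the first bound follows by conditioning. For the second, apply these estimates to each term of the telescoping sum $\sum_iEX_1\cdots EX_{i-1}\Delta_i\hat X_{i+1}\cdots\hat X_t$. $\square$

In $\mathcal M_0(K)$, Hölder's inequality shows that Lemma 3 applies to $xx^*$ and to $X(\gamma)$. From now on, let $\lambda_{jk}=\kappa_kW_{jk}$.

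**Lemma 4.** *Let $f$ be a continuous real function on $[-\bar\kappa,\bar\kappa]^m$, and let $\eta>0$. In $\mathcal M_0(K)$, given $n\ge Cp^{1-c}$ observations, all the numbers*
$$
\sigma_j^2\quad\text{and}\quad\sum_{k=1}^pW_{jk}f(\lambda_{l_1k},\dots,\lambda_{l_mk}),\qquad j,l_1,\dots,l_m\le d,
$$
*can be estimated in polynomial time so that, with probability at least $1-\eta$, every error is at most $\eta$.*

*Proof of Lemma 4.* By the Weierstrass theorem and $\sum_kW_{jk}=1$, it suffices to treat monomials of degree $t\ge1$. Since $\Omega^*\Sigma^{-1}\Omega=I_p$, Eq. (4) gives
$$
\gamma_j^*M(\gamma_{l_1})\Sigma^{-1}M(\gamma_{l_2})\cdots\Sigma^{-1}M(\gamma_{l_t})\gamma_j=\sigma_j^2\sigma_{l_1}^2\cdots\sigma_{l_t}^2\sum_kW_{jk}\lambda_{l_1k}\cdots\lambda_{l_tk}.
$$
The matrices $M(\gamma_l)$ are bounded, and the $\sigma_l^2$ and the spectrum of $\Sigma$ lie in $[K^{-2},K^2]$. Hence $\Sigma^{-1}$ may be replaced by a fixed polynomial in $\Sigma$, at the cost of an arbitrarily small error.

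It remains to estimate the real parts of at most $Cd^{m+1}$ forms $\gamma_j^*EX_1\cdots EX_{t'}\gamma_j$, where $t'\le C$ and each $X_i$ is $xx^*$ or some $X(\gamma_l)$. These include $\sigma_j^2=\gamma_j^*\Sigma\gamma_j$. Divide the sample into $\lceil C\log(2p)\rceil$ groups, and each group into one batch per factor. If $n\ge Cp^{1-c}$, with $c$ small and $C$ large, then by Lemma 3 each group attains the required accuracy for a given form with probability at least $3/4$. Take the median over the groups. Hoeffding's inequality and a union bound complete the proof. $\square$

Lemma 4 has a fixed error in every row, which is useless when the index is small. The next lemma converts such errors into a relative error.

**Lemma 5.** *Let $R\ge1$ and $\varepsilon\in(0,1)$. There exist $\eta,c,C>0$ and a statistic $S$, computed in polynomial time from $n\ge Cp^{1-c}$ observations and from given numbers $\tilde\ell_1,\dots,\tilde\ell_d$, with the following property in $\mathcal M_0(K)$. Suppose that $\ell_1,\dots,\ell_d\in[0,1]$ satisfy $|\tilde\ell_j-\ell_j|\le\eta$ for all $j$, and $\ell_j=\ell_j^*$ for all but at most $R\Lambda$ indices. Then, with probability at least $1-\varepsilon$,*
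$$
\Big|S-\sum_j\ell_j\Big|\le\varepsilon\Lambda+C(1+p/n)^C\frac{\sqrt{pd}}n .
$$

*Proof of Lemma 5.* It suffices to prove the claim with $\varepsilon$ multiplied by an absolute constant. Put $Q=1+p/n$. Each estimate below uses its own fixed fraction of the sample. Call row $j$ regular if $\ell_j=\ell_j^*$.

*Step 1: selecting the nearly separated rows.* Define
$$
\alpha_j=\sum_kW_{jk}\lambda_{jk},\qquad v_j=\sum_kW_{jk}(\lambda_{jk}-\alpha_j)^2 .
$$
In this step the constants in $O(\cdot)$ depend only on $K$. We have $\lambda_{j\pi(j)}=\kappa_{\pi(j)}+O(\ell_j^*)$, and $\lambda_{jk}=O(\ell_j^*)$ for all other $k$. Therefore, when $\ell_j^*$ is small,
$$
\alpha_j=\kappa_{\pi(j)}+O(\ell_j^*),\qquad v_j/\alpha_j^2=\ell_j^*\{1+O(\ell_j^*)\}. \tag{5}
$$
Choose a small $\tau$, and then $\eta$ much smaller than $\tau$. Lemma 4 provides estimates $\tilde\alpha_j,\tilde v_j,\tilde\sigma_j$, and we condition on their errors being at most $\eta$. Let
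$$
J=\{j:\ \tilde\ell_j\le\tau,\ |\tilde\alpha_j|\ge1/(2K),\ \tilde v_j\le2\tau\tilde\alpha_j^2\}.
$$
For $j\in J$, put $\omega_j=1/(\tilde\sigma_j^3|\tilde\alpha_j|)$ and $s_j=\omega_j^2\sigma_j^6v_j$. On $J$ we have $s_j=\{1+O(\eta)\}v_j/\alpha_j^2$ and $s_j,\ell_j\le3\tau$.

By (5), every regular row with $\ell_j\le\tau/2$ belongs to $J$. Thus at most $(R+2/\tau)\Lambda$ rows lie outside $J$. Also by (5), regular rows in $J$ satisfy $|s_j-\ell_j|=O(\tau)\ell_j^*$. For suitable $\tau$ and $\eta$, we obtain
$$
\Big|\sum_{j\in J}s_j+\sum_{j\notin J}\tilde\ell_j-\sum_j\ell_j\Big|\le\{O(\tau)+3\tau R+\eta(R+2/\tau)\}\Lambda\le\varepsilon\Lambda, \tag{6}
$$
and $\sum_Js_j\le(2+R)\Lambda$. It remains to estimate $\sum_Js_j$.

*Step 2: a quadratic functional.* For $j\in J$, consider
$$
\varphi_j=\omega_j\big(|y_j|^2\bar y_j-b_j\bar y_j-b_j'y_j-b_j''\big),
$$
where $b_j=(E|y_j|^4-|Ey_j^2|^2)/\sigma_j^2=(2+\alpha_j)\sigma_j^2$, $b_j'=E\bar y_j^2$ and $b_j''=E|y_j|^2\bar y_j$. Then $E\varphi_j=0$ and
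$$
E[x\varphi_j]=\omega_j\{M(\gamma_j)-\alpha_j\sigma_j^2\Sigma\}\gamma_j=\omega_j\sigma_j^2\,\Omega\,\mathrm{diag}(\lambda_{jk}-\alpha_j)\,g_j .
$$
Consequently, $|\Sigma^{-1/2}E[x\varphi_j]|^2=s_j$.

Replace the moments in $b_j,b_j',b_j''$ by sample moments, clipped to their known ranges. By Markov's inequality, with probability at least $1-\varepsilon$, the squared errors of all the coefficients sum to at most $Cd/n$. We condition on this event. From now on, $\varphi=(\varphi_j)_{j\in J}$ is formed with the estimated coefficients, and $A=E[x\varphi^\top]$. Then
$$
|E\varphi|^2\le Cd/n,\qquad \Big|\|\Sigma^{-1/2}A\|_F-\Big(\sum_Js_j\Big)^{1/2}\Big|\le C\sqrt{d/n}.
$$
Take a real polynomial $P$ with $|tP(t)-1|\le\varepsilon/(3+R)$ on $[K^{-2},K^2]$. It follows that
$$
\Big|\operatorname{tr}\{A^*P(\Sigma)A\}-\sum_Js_j\Big|\le2\varepsilon\Lambda+Cd/n,\qquad\|A\|_F^2\le C(\Lambda+d/n). \tag{7}
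$$

*Step 3: moment bounds.* Minkowski's inequality gives $\||\varphi|\|_{L^4}\le C\sqrt d$ and $\||V^*x|\|_{L^4}\le C\|V\|_F$ for every fixed matrix $V$. By conditioning, also $\|x^*Vx'\|_{L^4}\le C\|V\|_F$. We claim that, for every fixed vector $a$,
$$
\|a^*\varphi\|_{L^4}\le C(\sqrt Q+\sqrt\Lambda)\,|a|. \tag{8}
$$
Each $\varphi_j$ is a cubic polynomial in $y_j,\bar y_j$ with bounded coefficients. Hence, replacing $z_k$ by an independent copy changes $a^*\varphi$ by at most $C\sum_j|a_j|\sqrt{W_{jk}}$ in $L^4$. The same bound holds for the $k$th martingale difference $D_k$ of $a^*\varphi$ along $z_1,\dots,z_p$.

The matrix with entries $\sqrt{W_{jk}}$ has operator norm at most $1+\sqrt\Lambda$, since its part outside the assignment has squared Frobenius norm $\Lambda$. The inequality $\|\sum_kD_k\|_{L^4}^2\le C\sum_k\|D_k\|_{L^4}^2$, see Burkholder (1973), and the bound on $E\varphi$ now give (8).

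*Step 4: estimation.* Let $\hat A=A+\Delta$ and $\hat A'=A+\Delta'$ be sample means of $x\varphi^\top$ over two new batches. Let $\hat P$ be $P(\Sigma)$ with the factors of each power of $\Sigma$ replaced by sample covariance matrices from further, distinct batches. Lemma 3, applied column by column, gives for fixed $V$
$$
E\|\hat PV\|_F^2+E\|\hat P^*V\|_F^2\le CQ^C\|V\|_F^2,
$$
$$
\|\operatorname{tr}\{A^*(\hat P-P(\Sigma))A\}\|_{L^2}\le CQ^C\|A\|_F^2/\sqrt n .
$$
By Step 3,
$$
E|\operatorname{tr}(\Delta^*V)|^2\le\frac CnE\big[|V^*x|^2|\varphi|^2\big]\le\frac{Cd}n\|V\|_F^2 .
$$
Let $(x',\varphi')$ be an independent copy of $(x,\varphi)$. Conditioning on $\hat P$, and using the Cauchy–Schwarz inequality and (8), we get
$$
E|\operatorname{tr}(\Delta^*\hat P\Delta')|^2\le\frac C{n^2}E\big[|x^*\hat Px'|^2|\varphi^*\varphi'|^2\big]\le CQ^C\frac{pd(1+\Lambda)}{n^2}.
$$
Expand $\operatorname{tr}(\hat A^*\hat P\hat A')$ and apply Chebyshev's inequality. With probability at least $1-\varepsilon$, it differs from $\operatorname{tr}\{A^*P(\Sigma)A\}$ by at most
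$$
CQ^C\Big\{\frac{\|A\|_F^2}{\sqrt n}+\|A\|_F\sqrt{\frac dn}+(1+\sqrt\Lambda)\frac{\sqrt{pd}}n\Big\}.
$$
For $n\ge Cp^{1-c}$, with $c$ small and $C$ large, the factor $Q^C/\sqrt n$ is as small as we wish. Moreover, $\sqrt{pd}/n\le\sqrt{Qd/n}$. By (7) and the inequality $uv\le\varepsilon u^2+v^2/\varepsilon$, the last display is at most $3\varepsilon\Lambda+CQ^C\sqrt{pd}/n$. In view of (6) and (7), the statistic
$$
S=\operatorname{Re}\operatorname{tr}(\hat A^*\hat P\hat A')+\sum_{j\notin J}\tilde\ell_j
$$
has the stated property. $\square$

We can now estimate the index. No condition is placed on the quality of $\Gamma$ or on the conditioning of $\Omega$.

**Theorem 6.** *Let $K\ge4$ and $\varepsilon\in(0,1)$. There exist $C$ and a polynomial time estimator $\hat D$ such that, for all $d\le p$, all $\Gamma$, all models in $\mathcal M(K)$ and all $n\ge Cp$,*
$$
P\Big(|\hat D-\mathrm{MD}^2|\le\varepsilon\,\mathrm{MD}^2+C\frac{\sqrt{p/d}}n\Big)\ge1-\varepsilon .
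$$

*Proof of Theorem 6.* Again we allow an absolute multiple of $\varepsilon$. Let $\eta\le\varepsilon/4$ be small enough for Lemma 5 with $R=4$, and let $\delta$ be much smaller than $\eta^2$. The constants in $O(\cdot)$ depend only on $K$. The idea is to recover only those signals that are visible in some output $y_j$.

*Whitening.* Compute the sample covariance matrix $\hat\Sigma$ from a first batch, and replace $x$ by $\hat\Sigma^{-1/2}x$ and $\Gamma$ by $\Gamma\hat\Sigma^{1/2}$. This leaves $W$ unchanged. With probability at least $1-\varepsilon$, the new mixing matrix is within $\delta$ of a unitary matrix, whose columns we denote by $u_k$. The model then lies in $\mathcal M_0(K)$. After rescaling the rows of $\Gamma$,
$$
W_{jk}=|u_k^*\gamma_j|^2+O(\delta),\qquad\|M(\gamma)-H(\gamma)\|=O(\delta),
$$
where $H(\gamma)=\sum_k\kappa_k|u_k^*\gamma|^2u_ku_k^*$.

*Estimating $H$.* Given a list of at most $Cp$ unit vectors $\gamma$, a new batch yields Hermitian matrices $\hat H(\gamma)$ with $\|\hat H(\gamma)-H(\gamma)\|=O(\delta)$ throughout the list, with probability at least $1-\varepsilon$. Indeed, in $X(\gamma)$, set $y$ and $y'$ to zero when their moduli exceed $1/\delta$. By Hölder's inequality, this changes the mean by $O(\delta)$ in norm. The forms $u^*X(\gamma)v$ become uniformly sub-exponential. Bernstein's inequality and a net of $e^{O(p)}$ pairs $(u,v)$ prove the claim for the Hermitian part of the sample mean.

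*Candidates.* Let $E_j$ be the span of the eigenvectors of $\hat H(\gamma_j)$ whose eigenvalues have modulus at least $\sqrt\delta$. The trace norm of $H(\gamma_j)$ is at most $\bar\kappa$, so Weyl's inequality gives $\dim E_j=O(\delta^{-1/2})$. Our candidates are the points of $\delta$-nets of the unit spheres of $E_1,\dots,E_d$. There are at most $Cd$ of them.

Suppose that $k\le d$ and $|u_k^*\gamma_j|^2\ge\eta/2$. Then $|\hat H(\gamma_j)u_k-\mu u_k|=O(\delta)$ for some real $\mu$ with $|\mu|\ge\eta/(2K)$. Hence $u_k$ is within $O(\delta/\eta)$ of $E_j$, and thus of a candidate.

*Testing the candidates.* Compute $\hat H(u)$ for all candidates $u$ from a new batch. Accept $u$ if $t=u^*\hat H(u)u$ satisfies
$$
|t|\ge1/(2K),\qquad\|\hat H(u)-tuu^*\|\le\sqrt\delta .
$$
Every candidate within $O(\delta/\eta)$ of some $u_k$, $k\le d$, is accepted. Conversely, let $u$ be accepted. Then $\|H(u)-tuu^*\|\le2\sqrt\delta$, so $H(u)u_k=\mu u_k$ for some $k\le d$ and $|\mu|\ge1/(4K)$. Thus $|\mu u_k-tuu^*u_k|\le2\sqrt\delta$, and $u$ is within $O(\sqrt\delta)$ of a phase shift of $u_k$.

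Two accepted vectors belong to the same $k$ exactly when their inner product exceeds $1/2$ in modulus. Keep one vector $u$ from each class, form the columns $(|u^*\gamma_j|^2)_{j\le d}$, and add zero columns to get a $d\times d$ matrix $\tilde W$. After relabelling the signals, $|\tilde W_{jk}-W_{jk}|\le\eta$ for all $j,k\le d$.

*Assignment.* Let $\hat\pi$ be an optimal assignment for $\tilde W$, and put $\tilde\ell_j=1-\tilde W_{j\hat\pi(j)}$ and $\ell_j=1-W_{j\hat\pi(j)}$. If $\hat\pi$ and $\pi$ differ in $m$ rows, then
$$
\Lambda\le\sum_j\ell_j\le\Lambda+2\eta m .
$$
Each of these $m$ rows has $\ell_j+\ell_j^*\ge1$. Hence $m\le2\Lambda+2\eta m$, so that $m\le4\Lambda$ and $|\sum_j\ell_j-\Lambda|\le2\varepsilon\Lambda$. Apply Lemma 5 to a last batch and take $\hat D=S/d$. $\square$

For $\varepsilon<1/4$, the additive term cannot be improved.

**Theorem 7.** *There is an absolute constant $c>0$ with the following property. Let $n\ge p\ge2$, $d\le p$ and $\Gamma=(I_d\ \ 0)$. In $\mathcal M_0(4)$, every test of $\mathrm{MD}=0$ against $\mathrm{MD}^2\ge c\sqrt{p/d}/n$ has risk at least $1/2$.*

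*Proof of Theorem 7.* Let each signal be the sum of a random sign and an independent standard normal variable, divided by $\sqrt2$. Its kurtosis is $-1/2$. Let the noise be real. Put $d'=\min(d,\lfloor p/2\rfloor)$, $r=p-d'$ and $s^2=4c\sqrt{p/d}/n$. We compare $\Omega=I_p$ with
$$
\Omega=\begin{pmatrix}I_{d'}&sU\\0&I_r\end{pmatrix},
$$
where $U$ is uniformly distributed over the real $d'\times r$ matrices with orthonormal rows. For small $c$, these models lie in $\mathcal M_0(4)$ and have $\mathrm{MD}^2=(d'/d)s^2/(1+s^2)\ge s^2/4$.

Reveal the signs in the first $d'$ signals, and let $\zeta$ consist of the last $r$ coordinates of $x$. Given these, the first $d'$ coordinates are normal with covariance $I/2$, and the alternative shifts their mean by $sU\zeta$. With $U'$ an independent copy of $U$, Eq. (3) bounds the $\chi^2$-divergence of the two sample distributions by
$$
1+\chi^2=E\big[E_\zeta\exp(2s^2\zeta^\top U^\top U'\zeta)\big]^n\le E\exp\{2ns^2\operatorname{tr}(U^\top U')+Cns^4d'\}.
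$$
Realize $U$ as the polar factor of a standard Gaussian matrix $\Xi$. Then $E[\Xi\mid U]=\beta U$, where $\beta$ is the expected average singular value of $\Xi$, so that $\beta^2\ge r/C$. By Jensen's inequality,
$$
E\exp\{t\operatorname{tr}(U^\top U')\}\le\exp\{t^2d'/(2\beta^2)\}.
$$
Thus $1+\chi^2\le\exp(Cn^2s^4d/p+Cns^4d)\le\exp(Cc^2)$, with absolute constants $C$. For small $c$ we get $\chi^2\le1$, which implies the claim. $\square$

**Remark 8.** Suppose that $\Gamma$ was computed from $N$ observations and that its squared index is at least of the usual order $p/N$. By Theorem 6, a validation sample of size $C(p+N/\sqrt{pd})$ measures this index with relative error $\varepsilon$. This is a negligible fraction of $N$ when $p$ and $N/p$ are large.

## 4. Fewer observations than sensors

When $n$ is much smaller than $p$, the relaxed index can still be estimated.

**Theorem 9.** *Let $K\ge4$ and $\varepsilon\in(0,1/4)$. There exist $c\in(0,1/8)$, $C$ and a polynomial time estimator $\hat D$ such that, for all $d\le p$, all $\Gamma$, all models in $\mathcal M_0(K)$ and all $n\ge Cp^{1-c}$,*
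$$
P\Big(|\hat D-\mathrm{RD}^2|\le\varepsilon\,\mathrm{RD}^2+Cp^\varepsilon\frac{\sqrt{p/d}}n\Big)\ge1-\varepsilon .
$$

*Proof of Theorem 9.* Let $\theta=\varepsilon/(8K)$. Let $\chi$ be the continuous function that vanishes on $[0,\theta]$, is linear on $[\theta,2\theta]$ and is the identity beyond $2\theta$. Define
$$
q_{jk}=\frac{\{\chi(|\lambda_{jk}|)-\max_{l<j}\chi(|\lambda_{lk}|)\}_+}{|\lambda_{jk}|},\qquad\ell_j=1-\sum_kW_{jk}q_{jk},
$$
where $0/0$ and an empty maximum are zero. Then $\ell_j\in[0,1]$. We show that $\sum_j\ell_j$ approximates $d\cdot\mathrm{RD}^2$, and then verify the conditions of Lemma 5.

Put $w_k=\max_jW_{jk}$. The sum over $j$ telescopes, and gives
$$
\sum_j\ell_j=\sum_{k\le d}\{1-\chi(|\kappa_k|w_k)/|\kappa_k|\}.
$$
The $k$th term equals $1-w_k$ unless $w_k\le2\theta K\le1/2$. In that case it exceeds $1-w_k$ by at most $w_k\le4\theta K(1-w_k)$. Hence
$$
d\cdot\mathrm{RD}^2\le\sum_j\ell_j\le(1+\varepsilon/2)\,d\cdot\mathrm{RD}^2 . \tag{9}
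$$

Next, at most $\bar\kappa\Lambda/\theta$ entries of $W$ outside the assignment exceed $\theta/\bar\kappa$. Suppose that none of them lies in row $j$ or in column $\pi(j)$, and that $\ell_j^*\le1/2$. Then $q_{j\pi(j)}=1$ and all other $q_{jk}$ vanish, so that $\ell_j=\ell_j^*$. Thus $\ell_j=\ell_j^*$ for all but $R\Lambda$ rows, where $R=2\bar\kappa/\theta+2$.

Finally, row $j$ has at most $m=\lceil\bar\kappa/\theta\rceil$ columns with $|\lambda_{jk}|>\theta$, and only these contribute to $\ell_j$. Choosing for each of them a row that attains the maximum over $l<j$, we obtain
$$
1-\ell_j=\min_{l_1,\dots,l_m<j}\sum_kW_{jk}f(\lambda_{jk},\lambda_{l_1k},\dots,\lambda_{l_mk}),
$$
where
$$
f(t_0,\dots,t_m)=\{\chi(|t_0|)-\max_{i\ge1}\chi(|t_i|)\}_+/|t_0|
$$
is continuous. For $j=1$, the minimum and the maximum are omitted. By Lemma 4, all $\ell_j$ can therefore be estimated within any fixed $\eta$.

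Apply Lemma 5 to a new batch, with accuracy $\varepsilon/3$, and put $\hat D=S/d$. Decrease $c$ so that $(1+p/n)^C\le Cp^\varepsilon$. The claim follows from (9) and from $\Lambda\le\frac32d\cdot\mathrm{RD}^2$. $\square$

By Lemma 2, Theorem 9 places $\mathrm{MD}^2$ essentially in the interval $[\hat D,\Psi(\hat D)]$. We next show that this remaining uncertainty cannot be removed. The reason is that a small sample does not reveal how an output is divided between two signals.

Let $\beta_T$ be the distribution of the sum of $T$ independent random signs, divided by $\sqrt T$. Its kurtosis is $-2/T$, and its moment generating function is at most that of $N(0,1)$. In the constructions below, every source is standard normal or has some distribution $\beta_T$.

Given a real $N\times p$ matrix $B$ of rank $N$, put $r=p-N$, and let the rows of $B_\perp$ be an orthonormal basis of the kernel of $B$. We use the random mixing matrix
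$$
\Omega=\begin{pmatrix}B\\AB_\perp\end{pmatrix},\qquad A=V(A_0^\top A_0)^{1/2}. \tag{10}
$$
Here $A_0$ is a $4r\times r$ matrix with independent $N(0,1/(4r))$ entries, and $V$ is an independent Haar orthogonal matrix. The matrix $A$ is drawn once for the whole sample. Its distribution is invariant under orthogonal transformations from both sides, so the distribution of the sample does not depend on the choice of $B_\perp$. The singular values of $\Omega$ are those of $B$ and of $A$, and the latter lie in $[1/4,2]$ with probability at least $1-2e^{-r/8}$.

For $t\in(0,1)$, put $s(t)=(1-2t)/\sqrt{t(1-t)}$. We call a finitely supported signed measure $\mu$ on $(0,1)$ *balanced* if $\int s^i\,d\mu=0$ for $i=0,\dots,21$. We write $\|\cdot\|_1$ for the total variation norm of a signed measure.

**Lemma 10.**

*(i) Fix an integer $T$. For $t\in(0,1)$ with $tT$ an integer, let $P_t$ be the distribution of the sample under (10), when two columns of $B$ are $\sqrt t\,b$ and $\sqrt{1-t}\,b$, and the corresponding sources have the distributions $\beta_{tT}$ and $\beta_{(1-t)T}$. Assume that $b$, the other columns and the other sources do not depend on $t$. If $\mu$ is a balanced measure on these values of $t$, and $n\le cr$, then*
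$$
\Big\|\int P_t\,d\mu(t)\Big\|_1\le C\|\mu\|_1r^{-2},
$$
*where $c$ and $C$ depend only on $T$.*

*(ii) For all rational $t_0,t_1\in(0,1)$ and every $\eta>0$, there is a signed measure $\nu$ with finite rational support and $\|\nu\|_1\le\eta$ such that $\delta_{t_0}-\delta_{t_1}+\nu$ is balanced.*

*Proof of Lemma 10.* For part (i), we may assume that $\|\mu\|_1=1$, that $r$ is large, and that the two sources are $z_1$ and $z_2$. Rotate them into
$$
z_+=\sqrt t\,z_1+\sqrt{1-t}\,z_2,\qquad h=\sqrt{1-t}\,z_1-\sqrt t\,z_2 .
$$
Then $z_+$ has the distribution $\beta_T$ for every $t$, and $|h|\le\sqrt T$.

*Step 1: conditional moments.* Write $h=\sum_{a\le T}c_a\xi_a$ in terms of the underlying signs. Given $z_+$, the signs are exchangeable, with a distribution that does not depend on $t$. Thus $E[h^i\mid z_+]$ is a homogeneous symmetric polynomial of degree $i$ in the $c_a$, and hence a polynomial in their power sums $\sum_ac_a^l$, $l\le i$.

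The first two power sums are $0$ and $1$. The two values of $\sqrt Tc_a$ are the roots of $u^2=s(t)u+1$. By induction, the $l$th power sum is a polynomial of degree at most $l$ in $s(t)$. Consequently, $E[h^i\mid z_+]$ is a polynomial of degree at most $i$ in $s(t)$. It vanishes for $i=1$ and does not depend on $t$ for $i=2$.

*Step 2: reduction to a rank one perturbation.* Let $Z$ be the $(p-1)\times n$ sample of $z^\circ=(z_+,z_3,\dots,z_p)$, and let $\mathbf h\in\mathbb R^n$ be the sample of $h$. We have $Bz=B^\circ z^\circ$ for a matrix $B^\circ$ that does not depend on $t$, and we may take $B_\perp z=(h,B^\circ_\perp z^\circ)$.

Because of the factor $V$, the last $r$ rows of the data can be generated from their Gram matrix. Hence the data can be generated, by a rule not involving $t$, from $Z$ and $4r$ conditionally independent vectors with distribution
$$
N_n(0,\mathbf h\mathbf h^\top+G),\qquad G=(B^\circ_\perp Z)^\top B^\circ_\perp Z .
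$$
For a unit vector $v\in\mathbb R^n$, the vector $Zv$ has independent standardized sub-Gaussian components. By (3), $|v^\top Gv-(r-1)|\le r/8$ outside an event of probability $2e^{-c'r}$, with $c'$ absolute. A net of size $9^n$ shows that $G\succeq(r/2)I_n$ outside an event of probability $2e^{-c'r/2}$, provided that $n\le cr$.

When $G\succeq(r/2)I_n$, the $4r$ vectors can in turn be generated by adding Gaussian noise to the rows of
$$
Y=u\mathbf h^\top+\sqrt{r/2}\;\Xi,
$$
where $u\in\mathbb R^{4r}$ and $\Xi\in\mathbb R^{4r\times n}$ are standard Gaussian. Let $L_t$ be the conditional density of $Y$ given $Z$, with respect to the distribution of $\sqrt{r/2}\,\Xi$. Markov kernels contract the total variation norm, so
$$
\Big\|\int P_t\,d\mu\Big\|_1\le2e^{-c'r/2}+\Big(\iint E[L_tL_{t'}]\,d\mu(t)\,d\mu(t')\Big)^{1/2}. \tag{11}
$$

*Step 3: cancellation.* Gaussian integration gives $E[L_tL_{t'}]=Ef_{tt'}(\rho)^n$, where
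$$
\rho=2u^\top u'/r,\qquad f_{tt'}(w)=E\exp(whh').
$$
Here $u'$ is an independent copy of $u$, and $h,h'$ are conditionally independent given $z_+$, with parameters $t$ and $t'$.

Put $\rho_0=1/(8T)$. Since $|hh'|\le T$ and $E[hh']=0$, the function $g(w)=w^{-2}\log f_{tt'}(w)$ is analytic and bounded by $C$ for complex $|w|\le2\rho_0$. By Step 1, $g(0)$ does not depend on $t$ or $t'$. For $i\ge1$, the coefficient of $w^i$ in $g$ is a multiple of the cumulant of order $i+2$ of $hh'$. For fixed $t'$, it is a polynomial in $s(t)$ of degree at most $i+2\le3i$.

Fix $|\rho|\le\rho_0$. Then $f_{tt'}(\rho)^n$ is the value at $w=\rho$ of the function $w\mapsto\exp\{n\rho^2g(w)\}$. The Taylor coefficients of this function up to order $7$ are polynomials of degree at most $21$ in $s(t)$, and so they integrate to zero against $\mu$. By Cauchy's estimates, the remainder is at most $C\rho^8\exp(Cn\rho^2)$. For $|\rho|>\rho_0$, we use instead $f_{tt'}(\rho)^n\le\exp(nT|\rho|)$. In both cases,
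$$
\Big|\iint f_{tt'}(\rho)^n\,d\mu(t)\,d\mu(t')\Big|\le C\rho^8\exp\{Cn\min(\rho^2,|\rho|)\}.
$$
Bernstein's inequality gives $P(|\rho|>v)\le2\exp\{-c''r\min(v^2,v)\}$. For $n\le cr$, the right-hand side above therefore has expectation at most $Cr^{-4}$. Together with (11), this proves (i).

For part (ii), note that $s$ maps $(0,1)$ continuously onto $\mathbb R$. For large $L$, choose rational points $\tau_0,\dots,\tau_{21}$ with $|s(\tau_l)/L-l|\le1/4$. The masses $\nu_l$ at these points must solve
$$
\sum_l\nu_l\{s(\tau_l)/L\}^i=\{s(t_1)^i-s(t_0)^i\}/L^i,\qquad i=0,\dots,21.
$$
The inverse of this Vandermonde matrix is bounded uniformly in $L$, and the right-hand side tends to zero as $L\to\infty$. $\square$

**Theorem 11.** *Let $0<a<b<1$ and $\varepsilon>0$, and consider testing $\mathrm{MD}^2\le a$ against $\mathrm{MD}^2\ge b$ in $\mathcal M_0(K)$.*

*(i) If $b>\Psi(a)$, then for every $K$ there exist $c,C>0$ such that a polynomial time test has risk at most $\varepsilon$, for all $d\le p$, all $\Gamma$ and all $n\ge Cp^{1-c}$.*

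*(ii) If $b<\Psi(a)$, then there exist $K$, $d_0$ and $c>0$ such that every test has risk at least $1-\varepsilon$, when $d_0\le d\le p$, $\Gamma=(I_d\ \ 0)$ and $n\le cp$.*

*Proof of Theorem 11.* By Lemma 2, the two hypotheses imply $\mathrm{RD}^2\le a$ and $\mathrm{RD}^2\ge\Psi^{-1}(b)$, respectively. If $b>\Psi(a)$, these are separated, and (i) follows from Theorem 9.

For (ii), choose $\theta\in(1-a,1)$ with $\Psi(1-\theta)>b$, and put $N=\lceil\theta d\rceil$. For large $d$, we have $r=p-N\ge(1-\theta)p/2$. Divide the signals into $N$ blocks whose sizes $m_j$ differ by at most one. Then $m_j\le1+1/\theta$, and the linearity of $\Psi$ between its nodes gives
$$
\frac1d\sum_{j\le N}\frac1{m_j}=1-\Psi(1-N/d). \tag{12}
$$
Each block will receive a random vector $w$ of positive weights that sum to one. Row $j$ of $B$ has the entries $\sqrt{w_k}$ in block $j$ and zeros elsewhere, so that $B$ has orthonormal rows. The mixing matrix is given by (10).

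*The priors.* Fix a small rational $\eta>0$. For each size $m\le1+1/\theta$, let
$$
w^0=\big(1-(m-1)\eta/m,\ \eta/m,\dots,\eta/m\big),\qquad w^1=(1/m,\dots,1/m).
$$
One passes from $w^0$ to $w^1$ in $m-1$ moves, each of which redistributes the weight of two coordinates. Apply Lemma 10(ii) to each move, with $t$ the share of the first of the two coordinates and with $\eta/m$ in place of $\eta$. Adding the resulting balanced measures gives a measure $\delta_{w^0}-\delta_{w^1}+\nu$ on rational weight vectors, where $\|\nu\|_1\le\eta$ and $\nu$ has total mass zero. Define the probability measures
$$
\Pi^0=\frac{\delta_{w^0}+\nu^+}{1+\|\nu\|_1/2},\qquad\Pi^1=\frac{\delta_{w^1}+\nu^-}{1+\|\nu\|_1/2}. \tag{13}
$$
Under prior $i$, the blocks draw their weights independently from $\Pi^i$. Let $T$ be a common denominator of the finitely many weights that occur. It does not depend on $d$ or $p$. A signal with weight $w_k$ gets the distribution $\beta_{Tw_k}$. With $K=\max(4,T)$, the model lies in $\mathcal M_0(K)$ with probability tending to one.

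*The samples are indistinguishable.* Replace $\Pi^0$ by $\Pi^1$ in one block at a time. Condition on the weights of the other blocks, and apply Lemma 10(i) to each of the moves that make up $\Pi^0-\Pi^1$. For $n\le cp$, each replacement changes the distribution of the sample by at most $Cp^{-2}$ in total variation. The total change is at most $C/p$.

*The indices differ.* Under prior $0$, match each row $j\le N$ with the heaviest signal of its block. This gives $\mathrm{MD}^2\le1-\theta+Y_0$, where $Y_0\ge0$ and $EY_0\le2\eta$.

Under prior $1$, use the bound $1-\mathrm{MD}^2\le d^{-1}\sum_j\max_kW_{jk}$. For $j>N$, the normalized $j$th row of $\Omega$ is uniform on the unit sphere of the kernel of $B$, so that $E\max_kW_{jk}\le C(\log p)/p$. By (12),
$$
\mathrm{MD}^2\ge\Psi(1-N/d)-Y_1,\qquad Y_1\ge0,\quad EY_1\le\eta+C(\log p)/p .
$$
Recall that $1-\theta<a$ and $\Psi(1-\theta)>b$. By Markov's inequality, for small $\eta$ and large $d_0$, each prior gives probability at least $1-\varepsilon/3$ to its own hypothesis. The risk of any test is then at least $1-2\varepsilon/3-C/p\ge1-\varepsilon$. $\square$

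By Theorem 6, $Cp$ observations suffice also in case (ii), so the sample size needed there is exactly of order $p$. The result covers the square model $d=p$. For $a\le1/2$, the boundary between the two cases is $b=3a/2$. When $\mathrm{MD}^2$ is read as an inverse signal-to-noise ratio, as in Lietzén *et al.* (2020, Theorem 8), this is an uncertainty of about $1.76$ dB.

## 5. General performance indices

The splitting of signals is the only obstruction, and not just for the MDI. In this section $d$ is fixed, and constants may depend on it. We identify $W$ with its first $d$ columns. It then belongs to the compact set $\mathcal W$ of nonnegative $d\times d$ matrices with row sums at most one.

**Definition 12.** An *index* is a continuous function $F:\mathcal W\to\mathbb R$ that is invariant under permutations of the columns. It is *split invariant* if its value does not change when two columns $tw$ and $(1-t)w$, $t\in[0,1]$, are replaced by $w$ and $0$.

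**Theorem 13.** *For fixed $d$ and an index $F$, the following are equivalent.*

*(i) $F$ is split invariant.*

*(ii) For all $K$ and $\varepsilon$, there exist $c,C>0$ such that $F(W)$ can be estimated within $\varepsilon$, with probability at least $1-\varepsilon$, from $n\ge Cp^{1-c}$ observations, uniformly over $\Gamma$ and $\mathcal M_0(K)$.*

*(iii) For all $K$ and $\varepsilon$, the same is possible with some sample size $n=o(p)$.*

*Proof of Theorem 13.* Assume (i). On the compact set of pairs $(W,\kappa)$ with $1/K\le|\kappa_k|\le\bar\kappa$, consider the continuous functions
$$
\sum_kW_{jk}\lambda_{l_1k}\cdots\lambda_{l_tk},\qquad t\ge1.
$$
These are moments of the atomic measures $\sum_kW_{jk}\delta_{\lambda_{\cdot k}}$ on $\mathbb R^d$, and they determine the measures away from the origin. Hence they determine, for each nonzero vector $\lambda$, the sum of the columns of $W$ with $\lambda_{\cdot k}=\lambda$. Such columns are proportional, and columns with $\lambda_{\cdot k}=0$ vanish. By (i), the moments therefore determine $F(W)$.

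By compactness, there are finitely many moments and an $\eta\in(0,\varepsilon)$ such that agreement of these moments within $2\eta$ implies agreement of $F$ within $\varepsilon$. Estimate them within $\eta$ by Lemma 4, and report $F$ at any pair $(W,\kappa)$ that fits the estimates within $\eta$. This proves (ii), which clearly implies (iii).

Now suppose that (i) fails. Then $F$ is not constant along some family $W_t$ with two columns $tw$ and $(1-t)w$. By continuity, we may assume that all row sums are less than one and that $F(W_{t_0})\ne F(W_{t_1})$ for rational $t_0,t_1\in(0,1)$. For $p\ge2d$, let
$$
B_t=\big(\sqrt{W_t}\ \ D\ \ 0\big),
$$
where the root is taken entrywise and the positive diagonal matrix $D$ makes the rows unit vectors. The matrix $B_tB_t^\top$ is positive definite and depends neither on $t$ nor on $p$. With the mixing matrix (10) and $\Gamma=(I_d\ \ 0)$, the squared correlations are $W_t$.

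As in (13), Lemma 10(ii) gives two priors for $t$ that put mass at least $0.9$ on $t_0$ and on $t_1$, respectively, and whose difference is balanced. Let $T$ be a common denominator of their support points. Choose the two signals as in Lemma 10(i), and let the other signals be random signs. For a fixed $K$, the models lie in $\mathcal M_0(K)$ with probability tending to one. If $n=o(p)$, the total variation distance between the two sample distributions tends to zero. This contradicts (iii) for small $\varepsilon$. $\square$

The relaxed index is split invariant. For $d\ge2$, the MDI is not, and neither is the mean absolute correlation after optimal matching.

## 6. Final remarks

We have shown that the minimum distance index can be estimated without knowing the mixing matrix, with a resolution finer than the accuracy to which that matrix can be estimated. With fewer observations than sensors, the relaxed index takes its place.

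The constants in our estimators grow quickly with $K$ and $1/\varepsilon$, and we have not determined the best exponent $c$ in Theorem 9. The factor $3/2$ is optimal among factors valid for every $K$, but a smaller one may be attainable in a particular narrow class of sources. Signals with zero kurtosis, serially dependent signals, and the noisy and nonlinear models mentioned by Lietzén *et al.* (2020) are not covered.
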